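\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

\title{\bf MINIMAX RATES IN A CHANGE-POINT REGRESSION WHEN LONG MEMORY IS DEFINED BY THE COVARIANCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-phase linear regression whose regressors and errors are independent stationary Gaussian sequences. The covariances decay like $t^{-\theta}$ for the most persistent regressor and like $t^{-\alpha}$ for the errors, $0<\alpha,\theta<1$, and nothing is assumed about the spectra. Let $\kappa=\min\{1,\theta+\max(\alpha,\theta)\}$. Suppose that $\theta+\max(\alpha,\theta)\neq1$ and that each phase contains a fixed fraction of the sample. Then the minimax rate for the regression parameters is exactly $n^{-\kappa/2}$, whether or not the covariances are known. For a jump of size $\delta\le1$, the minimax error for the change-point has order $\min(n,\delta^{-2/\kappa})$, up to a power of $\log(e/\delta)$ when $\alpha\le\theta<1/2$. If $\kappa<1$, one fixed model, with a singular regressor spectrum, gives these lower bounds for all $n$ up to logarithms. Hence generalized least squares need not be $\sqrt n$-consistent, and for $\theta\le\alpha<1-\theta$ no method improves on the exponent $(\alpha+\theta)/2$ given by Ciuperca for the S-estimator.
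\end{abstract}

\section{Introduction}

The observations $(X_t,Y_t)$ follow a linear regression with one break:
\begin{equation}\label{model}
Y_t=X_t\beta_1\ind_{t\le\tau}+X_t\beta_2\ind_{t>\tau}+\varepsilon_t,\qquad t=1,\dots,n.
\end{equation}
Here $X_t$ is a row vector of $d$ regressors, the unknown parameter is $\xi=(\beta_1,\beta_2,\tau)$, and $\delta=\|\beta_1-\beta_2\|$ is the size of the jump. The sequences $(X_t)$ and $(\varepsilon_t)$ are stationary, Gaussian and independent of each other. Their covariances decay with exponents $\theta_1,\dots,\theta_d$ and $\alpha$, all in $(0,1)$. We put $\theta=\min_i\theta_i$.

Under short memory, least squares (LS) estimates $\beta_1,\beta_2$ at the rate $n^{-1/2}$ and locates a small jump to within $\delta^{-2}$ observations (Bai \cite{Bai}). Long memory slows the usual estimators down. For a shift in the mean, see Horv\'ath and Kokoszka \cite{HK}. For regression without a break, Koul et al.\ \cite{KBS} treat LS, and Lin et al.\ \cite{LLC} treat the S-estimator of Rousseeuw and Yohai \cite{RY}. Ciuperca \cite{C} considers the S-estimator in model (\ref{model}). For $\beta_1,\beta_2$ she states the rate $n^{-k}$, up to a slowly varying factor, with an exponent that equals
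\begin{equation}\label{k}
k=\min\{\alpha,(\alpha+\theta)/2\}
\end{equation}
(see Remark \ref{rem-source}). Her hypotheses on the dependence concern only the covariances, which are supposed known.

The loss is usually regarded as a defect of the estimator. Robinson and Hidalgo \cite{RH} recover the rate $n^{-1/2}$ by weighting the frequencies so as to cancel the pole of the spectral density of the errors; generalized least squares (GLS) is a special case. Hidalgo and Robinson \cite{HR} adapt to an unknown spectral density. These results need conditions on the spectrum. It is known that the covariance and spectral definitions of long memory are not equivalent (Gubner \cite{G}), but we know of no result showing that they lead to different optimal rates in this model. Wiens \cite{W} proves that LS is minimax among GLS estimators over certain bounded classes of error covariances. There the worst case is white noise, which causes no loss of rate.

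In this paper we find how far (\ref{k}) can be improved under hypotheses on the covariances alone. The answer is governed by
\begin{equation}\label{kappa}
\kappa_0=\theta+\max(\alpha,\theta),\qquad \kappa=\min(1,\kappa_0).
\end{equation}
Let $\kappa_0\ne1$ and let $\tau/n$ stay away from $0$ and $1$. The minimax rate for $\beta_1,\beta_2$ is then $n^{-\kappa/2}$, with no logarithmic factor. For $\delta\le1$, the minimax error for $\tau$ has order $\min(n,\delta^{-2/\kappa})$, with a logarithmic gap if $\alpha\le\theta<1/2$. The lower bounds hold even when the covariances are known and are within one per cent, at every lag, of those of fractionally integrated noise. Up to logarithms, they hold in a single model for all sample sizes.

The exponent has a simple explanation. For $\theta<1/2$, Parseval's identity forces a regressor with covariance of order $t^{-\theta}$ to occupy at least about $n^{2\theta}$ of the $n$ Fourier frequencies. We construct regressors that occupy no more. Without changing the order of their covariance, the errors can put a fraction of order $\min(1,n^{\theta-\alpha})$ of their variance on those same frequencies. The information is the ratio of these two numbers, which is $n^{\kappa}$.

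Our first construction uses the character sum estimate of Katz \cite{K}, which Andersson \cite{A} used to remove a logarithm from Tur\'an's power sum problem. The second is a random Cantor measure of the kind that goes back to Salem \cite{S}; the martingale method is that of {\L}aba and Pramanik \cite{LP} and Shmerkin and Suomala \cite{SS}. In both cases small Fourier coefficients are not enough for us: they have to follow a prescribed positive sequence.

Section 2 defines the classes of models and the estimators. Section 3 states the results and compares them with \cite{C}. The theorems are proved in Section 4, from lemmas that are collected in Section 5.

\section{Notation and assumptions}

The hypotheses of \cite{C} are the following.

\noindent{\bf (A1)} $(X_t)$ is centred, stationary and Gaussian. For $t\ge1$, its covariance $\Gamma(t)=\E[X_1^TX_{t+1}]$ equals ${\cal L}(t)^T{\rm diag}(t^{-\theta_1},\dots,t^{-\theta_d}){\cal L}(t)$, where ${\cal L}$ is a slowly varying matrix with orthogonal columns.

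\noindent{\bf (A2)} $(\varepsilon_t)$ is centred, stationary and Gaussian. For $t\ge1$, its covariance is $\gamma(t)=t^{-\alpha}L(t)$, with $L$ positive and slowly varying.

\noindent{\bf (A3)} The two sequences are independent.

In \cite{C} the matrix ${\cal L}$ is called orthogonal. We do not take this to mean that its columns have length one. Indeed, ${\cal L}^T{\cal L}$ appears there as a slowly varying factor in the proof of Theorem 3.4, and for $d=1$ unit length would allow only $\Gamma(t)=t^{-\theta}$ exactly. The narrower reading gives a different answer, which is in Remark \ref{rem-density}. We number the regressors so that $\theta=\theta_1$, and write $\mathbf e_1=(1,0,\dots,0)^T$.

Frequencies belong to $\T=\R/\Z$, $|\lambda|$ is the distance from $\lambda$ to $0$, and unmarked integrals are over $\T$. For a sequence $g$ and a measure or density $\mu$, let
\[
\hat g(\lambda)=\sum_tg_te^{-2\pi it\lambda},\qquad \hat\mu(t)=\int e^{-2\pi it\lambda}\mu(d\lambda).
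\]
For $0<a<1$, let $f_a(\lambda)=c_a|\sin\pi\lambda|^{a-1}$, normalized to have integral one, and let $r_a=\hat f_a$. These are the spectral density and the autocorrelation of FARIMA$(0,(1-a)/2,0)$. Recall that $r_a(t)>0$ and that $t^ar_a(t)$ has a finite positive limit.

Fix $\eta\in(0,1)$. We use two classes of laws of independent centred stationary Gaussian sequences $(X_t)$, $(\varepsilon_t)$.

\noindent$\bullet$ The small class ${\cal P}$: the $d$ regressors are independent, and each of the ratios $\gamma(t)/r_\alpha(t)$ and $\Gamma_{ii}(t)/r_{\theta_i}(t)$ lies in $[1-\eta,1+\eta]$ for all $t\ge0$ and converges as $t\to\infty$.

\noindent$\bullet$ The large class ${\cal Q}$: $|\gamma(t)|\le B(1+|t|)^{-\alpha}$ and $\|\Gamma(t)\|\le B(1+|t|)^{-\theta}$ for all $t$, and $\lambda_{\min}(\Gamma(0))\ge1/B$.

The constant $B$ is any number large enough for ${\cal P}\subset{\cal Q}$. Lower bounds will be proved in ${\cal P}$ and upper bounds in ${\cal Q}$. Every law in ${\cal P}$ satisfies (A1)--(A3), with ${\cal L}$ diagonal and with convergent slowly varying functions. Every law satisfying (A1)--(A3) with $\Gamma(0)$ invertible is in some class ${\cal Q}$, once $\alpha$ and $\theta$ are lowered by an arbitrarily small amount.

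Fix also $p_0\in(0,1/4]$. For $n\ge1/p_0$, the parameter set $\Xi_n$ is given by $\beta_1,\beta_2\in\R^d$ and $p_0n\le\tau\le(1-p_0)n$. The estimators that attain the bounds are built in three steps.

\emph{Step 1: one block.} For $I=\{a+1,\dots,a+m\}\subset[1,n]$, put $m'=\lceil m/2\rceil$ and take the triangular taper $\chi_t=(1-|t-a-m'|/m')_+$, which vanishes outside $I$. Let $D=\widehat{\chi X}$, a row vector, and $D_Y=\widehat{\chi Y}$. Set $\omega=0$ if $\alpha\ge\theta$ and $\omega=1$ if $\alpha<\theta$. Define
\begin{equation}\label{block}
M=\int\frac{D^*D}{\|D\|^\omega},\qquad \tilde\beta(I)=M^{-1}\int\frac{D^*D_Y}{\|D\|^\omega}.
\end{equation}
The integrands are zero where $D=0$, and $\tilde\beta(I)=0$ if $M$ is singular. Both integrals are real, by the symmetry $\lambda\mapsto-\lambda$. For $\omega=0$ this is tapered LS. For $\omega=1$ it is a frequency-weighted estimator in the spirit of \cite{RH}, whose instrument keeps only the phase of the regressor, much as in the phase transform of Knapp and Carter \cite{KC}.

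\emph{Step 2: regression parameters.} Let $\hat\beta_1$ and $\hat\beta_2$ be the values of $\tilde\beta$ on the first and on the last $\lfloor p_0n\rfloor$ observations.

\emph{Step 3: change-point.} Call a block $I$ \emph{early} if $I\subset[1,n]$ and $\tilde\beta(I)$ is strictly closer to $\hat\beta_1$ than to $\hat\beta_2$. Otherwise call it \emph{late}. Let $j_n$ be the least integer with $4\cdot2^{j_n}\ge n$, and put $a_{j_n}=0$. For $j=j_n,\dots,0$, examine $I'=(a_j+2^j,a_j+2\cdot2^j]$ and $I''=I'+2^j$, and set
\[
a_{j-1}=\begin{cases}a_j&\text{if $I'$ is late,}\\ a_j+2^j&\text{if $I'$ is early and $I''$ is late,}\\ a_j+2\cdot2^j&\text{if both are early.}\end{cases}
\]
Finally, $\hat\tau=\min(a_{-1}+1,n)$.

The only fact about the dependence that these estimators use is whether $\alpha\ge\theta$.

The letters $c,C$ stand for positive constants that may change from line to line and depend only on $d$, $\alpha$, the $\theta_i$, $\eta$, $B$ and $p_0$.

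\section{Asymptotic behaviour}

The lower bounds compare two parameter values under one law of $(X,\varepsilon)$. They therefore apply to estimators $\bar\beta_i$, $\bar\tau$ that know this law. Write $\xi(u)=(\beta_1+u\mathbf e_1,\beta_2+u\mathbf e_1,\tau)$.

For a given $n$, the first inequality says that, for all $\xi\in\Xi_n$, $s>0$, $i\in\{1,2\}$ and all estimators,
\begin{equation}\label{LB}
\max_{u\in\{0,s\}}\PP_{\xi(u)}\big[\|\bar\beta_i-\beta_i-u\mathbf e_1\|\ge s/2\big]\ge\tfrac14\exp(-s^2V).
\end{equation}
For a given integer $m\ge1$, the second says that, for all $n$ and $\tau\ge1$ with $\tau+m\le n$, all $\beta_1,\beta_2,\delta$ with $\beta_1-\beta_2=\delta\mathbf e_1$, and all estimators,
\begin{equation}\label{LT}
\max_{\tau'\in\{\tau,\tau+m\}}\PP_{(\beta_1,\beta_2,\tau')}\big[|\bar\tau-\tau'|\ge m/2\big]\ge\tfrac14\exp(-\delta^2V).
\end{equation}

\begin{theorem}\label{th-lower}
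(a) For every $n$ there is a law in ${\cal P}$ under which (\ref{LB}) holds with $V=Cn^\kappa$.

(b) For every $m$ there is a law in ${\cal P}$ under which (\ref{LT}) holds with $V=Cm^\kappa\log^2(em)$ if $\alpha\le\theta<1/2$, and with $V=Cm^\kappa$ otherwise.

Under these laws the regressors and the errors have spectral densities. If $\kappa=1$, the same law serves for all $n$ and $m$.
\end{theorem}

When $\kappa<1$, the law in Theorem \ref{th-lower} changes with $n$, whereas the rates of \cite{C} concern a fixed model. The next theorem shows that fixing the model does not change the exponent.

\begin{theorem}\label{th-one}
Suppose that $\kappa<1$. There is one law in ${\cal P}$ under which (\ref{LB}) holds for every $n$ with $V=Cn^\kappa\log^6(en)$, and (\ref{LT}) holds for every $m$ with $V=Cm^\kappa\log^6(em)$. Under this law no estimator of $\beta_i$, even one that knows $\tau$, has error $o_\PP(n^{-\kappa/2}\log^{-3}n)$ at every $(\beta_1,\beta_2)$.
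\end{theorem}

This applies in particular to GLS computed with the true covariance matrix. We turn to the upper bounds.

\begin{theorem}\label{th-upper}
Suppose that $\kappa_0\ne1$. For every law in ${\cal Q}$, every $\xi\in\Xi_n$, every $s>0$ and every integer $m\ge1$,
\[
\PP_\xi\big[\|\hat\beta_i-\beta_i\|\ge s\big]\le C(1+s^{-2})n^{-\kappa},\qquad i=1,2,
\]
and, if $\delta>0$,
\[
\PP_\xi\big[|\hat\tau-\tau|\ge m\big]\le C(1+\delta^{-2})m^{-\kappa}.
\]
\end{theorem}

Take any class of laws between ${\cal P}$ and ${\cal Q}$. Let $R_n$ be the infimum of the numbers $s$ for which some estimator satisfies $\PP_\xi[\|\bar\beta_i-\beta_i\|\ge s]\le1/8$ for all laws in the class and all $\xi\in\Xi_n$. Let $R_n(\delta)$ be the least integer $m\ge1$ for which some estimator satisfies $\PP_\xi[|\bar\tau-\tau|\ge m]\le1/8$ for all laws in the class and all $\xi\in\Xi_n$ with jump size $\delta$.

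\begin{corollary}\label{cor}
Suppose that $\kappa_0\ne1$, $n\ge C$ and $0<\delta\le1$. Then
\[
cn^{-\kappa/2}\le R_n\le Cn^{-\kappa/2},\qquad c\min(n,\delta_*^{-2/\kappa})\le R_n(\delta)\le C\min(n,\delta^{-2/\kappa}),
\]
where $\delta_*=\delta\log(e/\delta)$ if $\alpha\le\theta<1/2$, and $\delta_*=\delta$ otherwise. The same bounds hold if the estimators may depend on the law.
\end{corollary}

\begin{remark}\label{rem-source}
The exponent in \cite[Theorem 3.3]{C} is $\min\{\alpha q_1/2,(\alpha+\theta)/2\}$, where $q_1$ is the Hermite rank of the centred loss function $\rho$. This function is even, continuously differentiable, bounded, nonconstant and nondecreasing on $[0,\infty)$. For a standard normal $Z$ we thus have $\E[\rho(Z)(Z^2-1)]=\E[Z\rho'(Z)]>0$. Hence $q_1=2$, which gives (\ref{k}). The comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Region&Exponent $k$ of \cite{C}&Optimal exponent $\kappa/2$\\
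\hline
$\theta\le\alpha<1-\theta$&$(\alpha+\theta)/2$&$(\alpha+\theta)/2$\\
$\alpha<\theta<1/2$&$\alpha$&$\theta$\\
$\theta>1/2$ or $\alpha+\theta>1$&$\min\{\alpha,(\alpha+\theta)/2\}$&$1/2$\\
\hline
\end{tabular}
\end{center}
In the first region $k$ cannot be improved by any method. In the second it can, and the optimal exponent does not depend on the memory of the errors. In the third, Theorem \ref{th-lower} rules out the values $k>1/2$ discussed in \cite{C}.
\end{remark}

\begin{remark}
In \cite[Theorem 3.4]{C}, with $\tau=\lfloor np\rfloor$, the rate $n^{-1-k}$ is stated for the fraction $p$. No estimator $\bar p$ has this rate at every $p$. The data depend on $p$ only through $\lfloor np\rfloor$, so that $\int_0^1\PP_p[|\bar p-p|\le1/(4n)]\,dp\le1/2$. Nor can the statement be read as exact recovery of $\tau$, because of (\ref{LT}) with $m=1$. For a fixed jump, Theorem \ref{th-upper} gives the rate $n^{-1}$ for $p$.
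\end{remark}

\begin{remark}\label{rem-density}
In Theorem \ref{th-one} the first regressor has a singular spectral measure. No such example exists with absolutely continuous regressor spectrum: by Lemma \ref{lem-block}(b), the estimators with $\omega=1$ are then $\sqrt n$-consistent under each fixed law. By Theorem \ref{th-lower}, this cannot hold uniformly when $\kappa<1$.

This also settles the narrow reading ${\cal L}^T{\cal L}=I$ of (A1). In that case $\tr\Gamma(t)=\sum_it^{-\theta_i}$ is convex for $t\ge1$ and tends to zero, so the regressors have a spectral density \cite[Chapter V, \S1]{Z}. If $\Gamma(0)$ is invertible, the rate $n^{-1/2}$ is attained. Our slower rates thus come from the freedom in the slowly varying factors, even though these factors converge.
\end{remark}

We leave open the exact order on the boundary $\kappa_0=1$, and the logarithmic gap for $\tau$ when $\alpha\le\theta<1/2$. The scale parameter is not considered. The lower bounds cover robust estimators, but we do not claim that the estimators of Section 2 resist outliers.

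\section{Proofs of Theorems}

Let $\mu$ be the spectral measure of the first regressor and $f$ the spectral density of the errors. For a finitely supported real sequence $g$, put
\begin{equation}\label{J}
J(g)=\int\frac{|\hat g|^2*\mu}{f}.
\end{equation}
We also use the kernel $w_m(\lambda)=(|\lambda|+1/m)^{-1}$. It satisfies
\begin{equation}\label{w}
\int w_m\le C\log(em),\qquad \int w_m^p\le\frac{2m^{p-1}}{p-1}\quad(p>1).
\end{equation}
If $g$ is the indicator of at most $2m$ consecutive integers, then
\begin{equation}\label{dirichlet}
|\hat g(\lambda)|\le\min\{2m,1/(2|\lambda|)\}\le4w_m(\lambda).
\end{equation}

\noindent{\bf Proof of Theorem \ref{th-lower}.} In part (a) we put $m=n$.

\emph{Stage 1: reduction to $J(g)$.} The regression functions under $\xi(0)$ and $\xi(s)$ differ by $sg_tX_{t1}$, where $g$ is any sequence equal to $1$ on $[1,n]$. Apply Lemma \ref{lem-two} to the event $\{\|\bar\beta_i-\beta_i\|\ge s/2\}$. On its complement, $\|\bar\beta_i-\beta_i-s\mathbf e_1\|\ge s/2$. This gives (\ref{LB}) with $V=J(g)/2$.

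Moving the break from $\tau$ to $\tau+m$ changes the regression function by $\delta g_tX_{t1}$, with $g=\ind_{(\tau,\tau+m]}$. The event $\{|\bar\tau-\tau|\ge m/2\}$ gives (\ref{LT}) in the same way, with $V=J(g)/2$.

If $\kappa=1$, take independent sequences with spectral densities $f_{\theta_1},\dots,f_{\theta_d}$ and $f_\alpha$. Since $f_\alpha\ge c$, we have $J(g)\le C\sum g_t^2=Cm$ for the indicator of $m$ integers. This proves the theorem in that case. From now on $\kappa<1$, so that $\theta<1/2$.

\emph{Stage 2: the law.} Let $\mu$ be the measure of Lemma \ref{lem-katz}. It is carried by $N\le Cm^{2\theta}$ arcs of length $1/m$. Take the regressors independent, with spectral density $f_{\theta_i}$ for $i\ge2$. For the errors take
\begin{equation}\label{noise}
f=f_\alpha+c_0\,K*\mu,\qquad\text{so that}\qquad \frac{\gamma(t)}{r_\alpha(t)}=1+c_0\,\frac{\hat K(t)r_\theta(t)}{r_\alpha(t)}\cdot\frac{\hat\mu(t)}{r_\theta(t)}.
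\end{equation}
If $\alpha>\theta$, we choose $K=f_{\alpha-\theta}$. Then $\hat Kr_\theta/r_\alpha$ is a fixed convergent sequence. If $\alpha\le\theta$, we shall choose an even function $K\ge0$ with $\int K\le C$. Then $\hat Kr_\theta/r_\alpha$ is bounded by $C$, and it tends to zero by the Riemann--Lebesgue lemma. In both cases the law belongs to ${\cal P}$ for a small constant $c_0>0$ that does not depend on $m$.

\emph{Stage 3: bounds for $J(g)$.} We apply Lemma \ref{lem-sparse}, together with (\ref{w}) and (\ref{dirichlet}).

\noindent$\bullet$ Let $\alpha>\theta$. Then $K\ge cw_m^{1-\alpha+\theta}$. For the indicator $g$ of $m$ consecutive integers,
\begin{equation}\label{case1}
J(g)\le CN\int w_m^{1+\alpha-\theta}\le CNm^{\alpha-\theta}.
\end{equation}
This is at most $Cm^{\alpha+\theta}$, which proves (a) and (b).

\noindent$\bullet$ Let $\alpha\le\theta$ and consider (b). With $K=w_m/\log(em)$ and the same $g$,
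\[
J(g)\le CN\log(em)\int w_m\le Cm^{2\theta}\log^2(em).
\]

\noindent$\bullet$ Let $\alpha\le\theta$ and consider (a). Here $g$ is free outside $[1,m]$, and we take the trapezoid $g=m^{-1}\ind_{[1,2m]}*\ind_{[1-m,0]}$. It equals $1$ on $[1,m]$, and $|\hat g|^2\le Cm^{-2}w_m^4$. With $K=w_m^2/m$,
\[
J(g)\le CNm^{-1}\int w_m^2\le Cm^{2\theta}.
\]
This completes the proof. \fin

\noindent{\bf Proof of Theorem \ref{th-one}.} We use (\ref{noise}) with the measure $\mu$ of Lemma \ref{lem-cantor}. For every $m$, this measure is carried by $N\le Cm^{2\theta}\log^2(em)$ arcs of length $1/m$. Let $g$ be the indicator of $m$ consecutive integers.

If $\alpha>\theta$, the kernel $K=f_{\alpha-\theta}$ does not depend on $m$, and (\ref{case1}) gives $J(g)\le Cm^\kappa\log^2(em)$. If $\alpha\le\theta$, take $K=\sum_{j\ge1}j^{-3}w_{2^j}$, which is integrable by (\ref{w}). The first term with $2^j\ge m$ shows that $K\ge cw_m/\log^3(em)$ for every $m$. Lemma \ref{lem-sparse} gives
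\[
J(g)\le CN\log^4(em)\le Cm^\kappa\log^6(em).
\]
Stage 1 of the previous proof now yields (\ref{LB}) and (\ref{LT}).

For the last assertion, put $s_n=n^{-\kappa/2}\log^{-3}(en)\le1$. For $u\in[0,2]$, let $e_n(u)$ be the probability under $\xi(u)$ of an error of at least $s_n/2$. Inequality (\ref{LB}), applied at $\xi(u)$, gives $e_n(u)+e_n(u+s_n)\ge c$ for $u\in[0,1]$. Hence $\int_0^2e_n(u)\,du\ge c/2$. By dominated convergence, $e_n(u)$ cannot tend to zero for every $u$. \fin

\noindent{\bf Proof of Theorem \ref{th-upper}.} Each block of Step 2 lies in one phase and has at least $p_0n/2$ points. The first inequality is therefore Lemma \ref{lem-block}(a).

For the second we may assume $2\le m\le n$. Call a block \emph{misjudged} if it lies in $[1,\tau]$ and is late, or lies in $(\tau,n]$ and is early. For a block $(x,y]$ that is not misjudged, being late implies $\tau<y$, and being early implies $\tau>x$.

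Consider the open windows $W_j=(a_j,a_j+4\cdot2^j)$, $-1\le j\le j_n$. They are nested, they all contain $a_{-1}+1$, and $\tau\in W_{j_n}$. If $\tau\in W_j$ and neither block examined at level $j$ is misjudged, each of the three cases of Step 3 gives $\tau\in W_{j-1}$.

Let ${\cal I}_j$ be the family of blocks $(l2^j,(l+1)2^j]$, $l\in\Z$, contained in $(\tau-4\cdot2^j,\tau+4\cdot2^j)$. It is not random and has at most eight members. Since $a_j$ is a multiple of $2^j$, the blocks examined at level $j$ belong to ${\cal I}_j$ whenever $\tau\in W_j$. Let $j_0$ be the largest integer with $2^{j_0+1}\le m$. If no block of ${\cal I}_j$, $j_0\le j\le j_n$, is misjudged, then $\tau\in W_{j_0-1}$, and so $|\hat\tau-\tau|<m$.

Suppose that $\|\hat\beta_i-\beta_i\|<\delta/4$ for $i=1,2$. Then a block $I$ in phase $i$ can be misjudged only if $\|\tilde\beta(I)-\beta_i\|\ge\delta/4$. Lemma \ref{lem-block}(a) and a union bound give
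\[
\PP_\xi[|\hat\tau-\tau|\ge m]\le C(1+\delta^{-2})\Big(n^{-\kappa}+\sum_{j\ge j_0}2^{-j\kappa}\Big)\le C(1+\delta^{-2})m^{-\kappa},
\]
because $2^{j_0}>m/4$. \fin

\noindent{\bf Proof of Corollary \ref{cor}.} The upper bounds follow from Theorem \ref{th-upper} and from $|\hat\tau-\tau|<n$. For $s=cn^{-\kappa/2}$ with $c$ small, the right side of (\ref{LB}) exceeds $1/8$, so that $R_n\ge s/2$.

Next put $x=c\min(n,\delta_*^{-2/\kappa})$, with $c\le1/8$. If $x\le1$, then $R_n(\delta)\ge x$ trivially. Otherwise use Theorem \ref{th-lower}(b) with $\tau=\lfloor n/2\rfloor$ and $m=2\lfloor x\rfloor\le n/4$. Both parameters belong to $\Xi_n$. Since $\log(em)\le(2/\kappa)\log(e/\delta)$, we have $\delta^2V\le Cc^\kappa$. For small $c$ the right side of (\ref{LT}) exceeds $1/8$, and therefore $R_n(\delta)\ge\lfloor x\rfloor+1$. \fin

\section{Lemmas}

\begin{lemma}\label{lem-two}
Suppose that $f$ is bounded away from zero, and that the regression functions under $\xi$ and $\xi'$ differ by $sg_tX_{t1}$ for $1\le t\le n$. Then, for every event $A$,
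\[
\PP_\xi[A]+\PP_{\xi'}[A^c]\ge\tfrac12\exp(-s^2J(g)/2).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-two}.} Put $y_t=g_tX_{t1}$ for $t\in\Z$ and $v=(y_1,\dots,y_n)^T$. Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. Conditioning on the regressors shows that the Kullback--Leibler divergence between the two laws is ${\rm KL}=\frac12s^2\E[v^T\Sigma^{-1}v]$.

Let $z=\Sigma^{-1}v$, extended by zero to $\Z$. Then $\int|\hat z|^2f=z^T\Sigma z=v^T\Sigma^{-1}v$. By Parseval and Cauchy--Schwarz,
\[
v^T\Sigma^{-1}v=\sum_tz_ty_t\le\Big(\int|\hat z|^2f\Big)^{1/2}\Big(\int|\hat y|^2/f\Big)^{1/2}.
\]
Hence $v^T\Sigma^{-1}v\le\int|\hat y|^2/f$. Since $\E|\hat y|^2=|\hat g|^2*\mu$, we obtain ${\rm KL}\le s^2J(g)/2$. We conclude by the Bretagnolle--Huber inequality $\PP_\xi[A]+\PP_{\xi'}[A^c]\ge\frac12e^{-{\rm KL}}$ \cite[Lemma 2.6]{T}. \fin

\begin{lemma}\label{lem-sparse}
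Suppose that $\mu$ is carried by $N$ arcs of length $1/m$. If $f\ge A_1\,w_m^p*\mu$ and $|\hat g|^2\le A_2w_m^q$, with $0<p\le q$, then
\[
J(g)\le2^{p+q}N\,\frac{A_2}{A_1}\int w_m^{q-p}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-sparse}.} Write $\mu$ as a sum of at most $N$ nonzero measures $\mu_i$, each carried by one arc, and choose a point $\lambda_i$ in that arc. For $x$ in the arc, $w_m(\lambda-x)/w_m(\lambda-\lambda_i)$ lies in $[1/2,2]$. Therefore
\[
\frac{w_m^q*\mu}{w_m^p*\mu}(\lambda)\le\sum_i\frac{w_m^q*\mu_i}{w_m^p*\mu_i}(\lambda)\le2^{p+q}\sum_iw_m^{q-p}(\lambda-\lambda_i).
\]
It remains to integrate. \fin

The next two lemmas construct the regressors. The first uses the following theorem of Katz \cite[Theorem 1]{K}. Let $q$ be a prime power and $h\ge2$. If $\zeta$ generates the field $\mathbb F_{q^h}$ over $\mathbb F_q$, and $\psi$ is a nontrivial multiplicative character of $\mathbb F_{q^h}$, then
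\[
\Big|\sum_{x\in\mathbb F_q}\psi(\zeta+x)\Big|\le(h-1)\sqrt q.
\]
As in \cite[Section 3]{A}, take for $\zeta$ a generator of the multiplicative group. Let $\nu^{(q)}$ be the uniform law on the $q$ points $\log_\zeta(\zeta+x)/(q^h-1)$ of $\T$, where $\log_\zeta$ is the discrete logarithm. Then
\begin{equation}\label{katz}
|\hat\nu^{(q)}(l)|\le(h-1)q^{-1/2}\qquad\text{unless $q^h-1$ divides $l$.}
\end{equation}

\begin{lemma}\label{lem-katz}
Let $\theta<1/2$. For every integer $m\ge1$ there is a symmetric, absolutely continuous, finite positive measure $\mu$ on $\T$, carried by at most $Cm^{2\theta}$ arcs of length $1/m$, such that
\begin{equation}\label{close}
|\hat\mu(t)/r_\theta(t)-1|\le\eta\quad\text{for all }t,\qquad \hat\mu(t)/r_\theta(t)\to1\quad\text{as }t\to\infty.
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-katz}.} We cut $f_\theta$ into dyadic pieces, replace each piece by a small number of atoms, and then spread the atoms slightly. Two parameters $A\ge2$ and $R\ge1$ will be fixed at the end. Until then, the constants $C$ do not depend on them.

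\emph{The pieces.} Let $\phi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. On $\T$ put $\phi_0=1$ and $\phi_j(\lambda)=\phi(2^j|\lambda|)$ for $j\ge1$. The function $F_j=(\phi_j-\phi_{j+1})f_\theta$ is smooth, nonnegative and supported in $2^{-j-3}\le|\lambda|\le2^{-j-1}$. We have $\int F_j\le C2^{-j\theta}$ and $\int|F_j''|\le C2^{j(2-\theta)}$. Hence
\begin{equation}\label{Fj}
|\hat F_j(t)|\le C2^{-j\theta}(1+|t|/2^j)^{-2}.
\end{equation}
Let $j_*$ be the least integer with $2^{j_*}\ge m$, and let $F=\sum_{0\le j<j_*}F_j$. Then $f_\theta=\phi_{j_*}f_\theta+F$, and the first term is carried by one arc of length $1/m$. By (\ref{Fj}),
\begin{equation}\label{F}
|\hat F(t)|\le Cm^{1-\theta}/|t|,\qquad t\ne0.
\end{equation}

\emph{The atoms.} Put $h=\lceil2/\theta\rceil$. For $j<j_*$, let $q_j$ be the least power of $2$ that is at least $Am^{2\theta}2^{-j\theta}$. Then $\sum_jq_j\le CAm^{2\theta}$. Also $q_j\ge Am^\theta$, so that $P_j:=q_j^h-1\ge2Am^2$.

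Let $\nu_j$ be the uniform law on the $2^jq_j$ points $\lambda$ for which $2^j\lambda$ is an atom of $\nu^{(q_j)}$. Its Fourier coefficients vanish off $2^j\Z$, and $\hat\nu_j(2^jl)=\hat\nu^{(q_j)}(l)$. The measure $\nu_j$ has $q_j$ atoms in each period of length $2^{-j}$, so the positive measure $F_j\nu_j$ has at most $q_j+1$ atoms. Expanding $F_j$ in its Fourier series gives
\[
\widehat{F_j\nu_j}(t)-\hat F_j(t)=\sum_{l\ne0}\hat\nu^{(q_j)}(l)\,\hat F_j(t-2^jl).
\]
Let $|t|\le Am^2$. By (\ref{katz}) and (\ref{Fj}), the terms with $P_j\nmid l$ contribute at most $C2^{-j\theta}q_j^{-1/2}$. For the other terms $|t/2^j-l|\ge|l|/2$, so they contribute at most $C2^{-j\theta}P_j^{-2}\le C2^{-j\theta}q_j^{-1/2}$. Thus $\sigma=\sum_{j<j_*}F_j\nu_j$ satisfies
\begin{equation}\label{sigma}
|\hat\sigma(t)-\hat F(t)|\le CA^{-1/2}m^{-\theta}\sum_{j\ge0}2^{-j\theta/2}\le CA^{-1/2}m^{-\theta},\qquad|t|\le Am^2.
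\end{equation}
The case $t=0$ shows that $\sigma$ has mass at most $C$. Hence $|\hat\sigma(t)-\hat F(t)|\le C$ for all $t$.

\emph{The spreading.} Let $u$ be the uniform probability density on the arc of length $1/(Rm)$ centred at $0$. Then
\[
|\hat u(t)|\le\min(1,Rm/|t|),\qquad|1-\hat u(t)|\le C\min\{1,|t|/(Rm)\}\le C\{|t|/(Rm)\}^{1-\theta}.
\]
Put $\mu'=\phi_{j_*}f_\theta+u*\sigma$, so that
\[
\hat\mu'-r_\theta=\hat u\,(\hat\sigma-\hat F)-(1-\hat u)\hat F.
\]
The second term vanishes at $t=0$. Elsewhere it is at most $CR^{\theta-1}|t|^{-\theta}$ in modulus, by (\ref{F}). For the modulus of the first term, we have the bounds
\[
\begin{array}{ll}
CA^{-1/2}&\text{if }t=0,\\[2pt]
CA^{-1/2}m^{-\theta}(Rm/|t|)^\theta\le CRA^{-1/2}|t|^{-\theta}&\text{if }1\le|t|\le Am^2,\\[2pt]
CRm/|t|\le CRA^{-1/2}|t|^{-1/2}&\text{if }|t|>Am^2.
\end{array}
\]
Since $\theta<1/2$ and $r_\theta(t)\ge c(1+|t|)^{-\theta}$, it follows that
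\[
|\hat\mu'(t)/r_\theta(t)-1|\le C(R^{\theta-1}+RA^{-1/2})\qquad\text{for all }t.
\]
We choose first $R$ and then $A$, independently of $m$, to make this at most $\eta$. For fixed $m$, both terms of $\hat\mu'-r_\theta$ are $O(1/|t|)$, so the ratio tends to $1$.

Finally, let $\mu$ be the average of $\mu'$ and its reflection. Then $\hat\mu={\rm Re}\,\hat\mu'$ satisfies (\ref{close}), and $\mu$ is carried by at most $1+2\sum_j(q_j+1)\le Cm^{2\theta}$ arcs of length $1/m$. \fin

\begin{lemma}\label{lem-cantor}
Let $\theta<1/2$. There is a symmetric probability measure $\mu$ on $\T$ that satisfies (\ref{close}) and that, for every $m\ge1$, is carried by at most $Cm^{2\theta}\log^2(em)$ arcs of length $1/m$. In particular, $\mu$ is singular.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-cantor}.} We work on $[0,1/2]$ and symmetrize at the end. Let $\mu_0$ have density $2f_\theta$ on this interval. The \emph{cells} of level $j\ge0$ are its $2^j$ dyadic subintervals of length $2^{-j-1}$. On every cell other than the leftmost, $f_\theta$ is monotone and its maximum is at most twice its minimum. Since $f_\theta(\lambda)$ has order $\lambda^{\theta-1}$, there is $c_1\in(0,1)$ with two properties. Each half of any cell carries at least a fraction $c_1$ of its $\mu_0$-mass, and the leftmost cell of level $j$ has $\mu_0$-mass at least $c_12^{-j\theta}$.

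\emph{The construction.} Fix thresholds
\[
b_j=b\,4^{-j\theta}(j+1)^{-2},
\]
where $b\in(0,c_1)$ will be chosen at the end. We define random probability measures $\mu_j$, each proportional to $\mu_0$ on every cell of level $j$. Given $\mu_j$, the cells $Q$ of level $j$ are treated independently, according to their masses $p_Q=\mu_j(Q)$.

\noindent$\bullet$ If $p_Q>b_j$, the measure is left unchanged on $Q$.

\noindent$\bullet$ If $p_Q\le b_j$, we call $Q$ \emph{light}. One half $Q'$ of $Q$ is chosen, with probability $\mu_0(Q')/\mu_0(Q)$, and the measure on $Q$ is replaced by $p_Q\,\mu_0(\cdot\,|\,Q')$.

By induction, the leftmost cell keeps its $\mu_0$-mass and is never light. Also by induction, every nonzero mass at level $j$ is at least $c_1b_j$. Indeed, a light cell passes on its whole mass, the halves of any other cell receive at least $c_1b_j$ each, and $b_j$ decreases. Thus at most $1/(c_1b_j)$ cells of level $j$ have positive mass.

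The masses of the cells of level $j$ do not change after step $j$. Hence $\mu_j$ converges weakly to a probability measure $\mu_\infty$, which for each $j$ is carried by the closures of the cells of positive mass. Taking $2^j\le m<2^{j+1}$ gives the required number of arcs, once $b$ is fixed.

\emph{The Fourier coefficients.} Fix $t\ge1$ and put $Z_j(t)=\int\cos(2\pi t\lambda)\mu_j(d\lambda)$, so that $Z_0(t)=r_\theta(t)$. Given $\mu_j$, the increment $Z_{j+1}(t)-Z_j(t)$ is a sum of independent centred variables, one for each light cell.

Consider the $\mu_0$-averages of $\cos(2\pi t\lambda)$ over the two halves of a light cell $Q$. They differ by at most $Ct2^{-j}$. Each is at most $C2^j/t$ in modulus, by integration by parts, because the conditional density is monotone and bounded by $C2^j$. The variable attached to $Q$ is therefore bounded by $Cp_Q\min(t2^{-j},2^j/t)$. Moreover, $\sum_{Q\text{ light}}p_Q^2\le b_j$. Hoeffding's lemma, applied level by level, and Fatou's lemma give
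\[
\E\exp\{s(Z_\infty(t)-r_\theta(t))\}\le\exp\{Cs^2v(t)\},\qquad v(t)=\sum_{j\ge0}b_j\min(t2^{-j},2^j/t)^2,
\]
for all real $s$. Let $2^i\le t<2^{i+1}$. The $j$th term of $v(t)$ is at most $4b_i(1+|j-i|)^24^{-(1-\theta)|j-i|}$. Thus $v(t)\le Cb\,t^{-2\theta}\log^{-2}(et)$, and Chernoff's bound gives
\[
\PP\big[|Z_\infty(t)-r_\theta(t)|>\eta\,r_\theta(t)\log^{-1/4}(et)\big]\le2\exp\{-cb^{-1}\log^{3/2}(et)\},
\]
with $c$ independent of $b$. For small $b$, the sum of these probabilities over $t\ge1$ is less than $1$. We fix an outcome outside all these events, and let $\mu$ be the average of $\mu_\infty$ and its reflection. Then $\hat\mu(0)=1$ and $\hat\mu(t)=Z_\infty(t)$, which proves (\ref{close}). \fin

The last lemma gives the accuracy of the estimator (\ref{block}).

\begin{lemma}\label{lem-block}
Let $I$ be a block of $m$ observations on which $Y_t=X_t\beta+\varepsilon_t$.

(a) If $\kappa_0\ne1$, then for every law in ${\cal Q}$ and every $s>0$,
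\[
\PP[\|\tilde\beta(I)-\beta\|\ge s]\le C(1+s^{-2})m^{-\kappa}.
\]

(b) Fix a law satisfying (A1)--(A3), such that $(X_t)$ has a spectral density and $\Gamma(0)$ is invertible. With $\omega=1$, whatever $\alpha$ and $\theta$, we have $\tilde\beta(I)-\beta=O_\PP(m^{-1/2})$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-block}.} We have $H:=\sum\chi_t^2\ge m/4$. Also $\int|\hat\chi|=1$, since $|\hat\chi|$ is a Fej\'er kernel. When $M$ is invertible,
\[
\tilde\beta(I)-\beta=M^{-1}U,\qquad U=\int\|D\|^{-\omega}D^*\,\widehat{\chi\varepsilon}.
\]
Put $G=\int D^*D=\sum\chi_t^2X_t^TX_t$. Then $\E G=H\Gamma(0)$, and the Gaussian fourth moment formula gives
\begin{equation}\label{gram}
{\rm Var}(G_{ij})\le2m\sum_{|t|<m}\|\Gamma(t)\|^2.
\end{equation}

(a) The right side of (\ref{gram}) is at most $Cm^{2-\theta}$. For a polynomial of degree two in Gaussian variables, the $L^p$ norm is at most a constant depending on $p$ times the $L^2$ norm \cite[Theorem 5.10]{J}. Markov's inequality with $p=2/\theta$ shows that the event $\Omega=\{\lambda_{\min}(G)\ge m/(8B)\}$ has $\PP[\Omega^c]\le C/m$. The matrices $M$ and $G$ have the same kernel, so $M$ is invertible on $\Omega$. It is thus enough to prove
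\begin{equation}\label{goal}
\E[\|M^{-1}U\|^2\ind_\Omega]\le Cm^{-\kappa}.
\end{equation}

If $\alpha\ge\theta$, then $M=G$ and $U=\sum\chi_t^2X_t^T\varepsilon_t$. Since $\alpha+\theta\ne1$,
\[
\E\|U\|^2\le m\sum_{|t|<m}|\gamma(t)\tr\Gamma(t)|\le Cm^{2-\kappa},
\]
and (\ref{goal}) follows.

Now let $\omega=1$. Then $U=\sum z_t\varepsilon_t$, where the real vectors $z_t$ depend only on the regressors and
\[
\hat z(x)=\int\frac{D^*(\lambda)}{\|D(\lambda)\|}\,\hat\chi(\lambda+x)\,d\lambda.
\]
Hence $\|\hat z(x)\|\le1$ for every $x$. If $\mu_\varepsilon$ is the spectral measure of the errors,
\begin{equation}\label{U}
\E[\|U\|^2\mid X]=\int\|\hat z\|^2d\mu_\varepsilon\le\gamma(0).
\end{equation}
For a real unit vector $v$, H\"older's inequality gives
\[
v^TGv=\int\Big(\frac{|Dv|^2}{\|D\|}\Big)^{2/3}\big(|Dv|^2\|D\|^2\big)^{1/3}\le(v^TMv)^{2/3}\Big(\int\|D\|^4\Big)^{1/3}.
\]
So $\|M^{-1}\|^2\le Cm^{-3}\int\|D\|^4$ on $\Omega$. As $D(\lambda)$ is centred and Gaussian, $\E\|D\|^4\le3(\E\|D\|^2)^2$. The trigonometric polynomial $\E\|D\|^2$ has degree less than $m$, and its $t$th coefficient is at most $m|\tr\Gamma(t)|$ in modulus. By Parseval's identity and (\ref{U}),
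\[
\E[\|M^{-1}U\|^2\ind_\Omega]\le Cm^{-1}\sum_{|t|<m}\|\Gamma(t)\|^2.
\]
For $\alpha<\theta$ we have $\kappa_0=2\theta\ne1$, and this is at most $Cm^{-\kappa}$.

(b) Let $f_X$ be the spectral density matrix. The function $p_m=\E\|D\|^2/H$ is the convolution of $\tr f_X$ with the probability density $|\hat\chi|^2/H$. By Jensen's inequality, the family $(p_m)$ is uniformly integrable. For $R>0$ put $G'=\int D^*D\,\ind_{\|D\|^2>RH}$. Then
\[
\E[\tr G']/H\le\int\min(p_m,3p_m^2/R),
\]
which tends to zero as $R\to\infty$, uniformly in $m$. By (\ref{gram}), $G/H\to\Gamma(0)$ in probability. Since $M\ge(RH)^{-1/2}(G-G')$ as quadratic forms, we obtain $\|M^{-1}\|=O_\PP(m^{-1/2})$. Together with (\ref{U}), this proves (b). \fin

\end{document}
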